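\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
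\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator*{\med}{med}
\DeclareMathOperator{\dist}{dist}

\title{Finite-Sample Multisplit Inference with Full-Sample Power\\ for High-Dimensional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a resampling test for any subset of coefficients in a high-dimensional Gaussian linear model. At every sample size, its size differs from the nominal one by at most twice the probability that variable selection on half of the data misses an active variable. The bound holds for every design, selection procedure, test statistic and number of splits. It strengthens the asymptotic theorem of Vesely, Goeman and Finos, and also repairs it: under Lasso selection, the limiting size of their test can be arbitrarily close to one. A second method tests all subsets from a single matrix of sign-flipped scores, with a finite-sample bound that needs only independent symmetric errors. With suitable scores, both methods have the local power of a full-sample test. For Gaussian designs with $n$ observations and $m$ variables, the first method achieves this for any screening procedure that selects at most $k$ variables, provided $k\log(em/k)=o(n)$. We show that no valid test can extend this range.
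\end{abstract}

\smallskip
\noindent\textbf{Keywords:} exact test, high-dimensional linear regression, multiple testing, Multisplit, rotation test

\section{Introduction}
When a linear model has more variables than observations, one route to significance statements is to select variables on half of the data and test them on the other half \citep{wr}. The outcome depends on the split, so it is natural to split repeatedly. The resulting statistics are then dependent in an unknown way. The Multisplit \citep{mmb} and related methods \citep{ddr,srb} handle this with inequalities that hold under any dependence, and are generally conservative.

\citet{vgf} proposed to add up scores over the splits and to calibrate them by sign flipping \citep{hgf}. Their main result, Theorem~2, states that this gives an asymptotically valid test for any subset of coefficients if the errors are Gaussian and $\delta\to0$. Here $\delta$ is the probability that selection on a random half misses an active variable.

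In this manuscript we show that their theorem can fail when selection depends on the response, and we replace it with three results.
\begin{enumerate}
\item Any statistic, including theirs, can be calibrated so that the size is within $2\delta$ of the nominal one at every sample size (Theorem~\ref{T:exact}). There is no condition on the design, the subset, the number of splits or the stability of the selection procedure, and the error variance is unknown.
\item All subsets can be tested from one matrix of sign-flipped scores, with a finite-sample bound on the size, when the errors are only independent and symmetric (Theorem~\ref{T:flip}). This covers heteroscedasticity, a form of robustness that \citet{vgf} left open.
\item With scores built from the design, both methods have full-sample local power (Theorem~\ref{T:power}). For Gaussian designs we find the sharp range of selected model sizes in which this is possible, and the first method covers all of it (Theorem~\ref{T:sharp}).
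\end{enumerate}

Among earlier approaches, \citet{gs} calibrate aggregated statistics by subsampling, and \citet{fava} proves a central limit theorem for cross-fitting under a locality condition. Both guarantees are asymptotic. \citet{wxz} obtain finite-sample confidence sets by taking a union over simulated candidate models, which bounds the error from one side. The closest work to Theorem~\ref{T:exact} generates approximately exchangeable copies of the response from a penalized fit \citep{sb,zb}, with an error that depends on the accuracy of that particular fit. Our copies use the selection procedure as a black box, and are exactly exchangeable when $\delta=0$. Full-sample power is available asymptotically from the debiased Lasso \citep{zz,vdg,jm} and its bootstrap \citep{dbz}. These need no screening, but their standard theory allows only $o(\sqrt n/\log m)$ active variables. \citet{shi} obtain such power asymptotically by recursive selection, assuming screening on an initial subsample.

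Our constructions use several known tools. The first method combines rotation tests \citep{langsrud} with the parallel sampling scheme of \citet{bc}, and measures the distance from exchangeability as in \citet{bj}. Its new step is to let each half of the data choose the rotation of the other. The second method exchanges the roles of the two halves as in \citet{fgh}, and spends part of the level on a confidence bound as in \citet{bb}. Its score vectors play the role of those in the debiased Lasso, and we obtain them by the greedy argument of the weak regularity lemma \citep{fk}.

Section~\ref{S:model} introduces the model, the test of \citet{vgf} and rotations. Sections~\ref{S:exact} and~\ref{S:flip} define the two methods, and Section~\ref{S:power} studies their power. Implementation and proofs are in the appendix.

\section{High-dimensional linear regression}\label{S:model}
We observe
\[
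\bY=\bX\bbeta+\beps,
\]
where $\bX\in\mathbb{R}^{n\times m}$ is fixed, with columns $\bX_j$, and $n$ is even. We consider two error models:
\begin{itemize}
\item[(G)] $\beps\sim\cN_n(\mathbf0,\sigma^2\bI)$, with $\sigma>0$ unknown;
\item[(S)] $\varepsilon_1,\ldots,\varepsilon_n$ are independent, and each is symmetric about zero.
\end{itemize}
Let $\cM=\{1,\ldots,m\}$, $\cM_0=\{j:\beta_j=0\}$ and $\cM_1=\cM\setminus\cM_0$. For a non-empty $\cS\subseteq\cM$ we test
\[
H_\cS:\ \beta_j=0\text{ for all }j\in\cS.
\]

Fix $\alpha\in(0,1)$ and an integer $B\geq1/\alpha$, and put $\alpha_B=\lfloor\alpha B\rfloor/B$. Given statistics $T^1,\ldots,T^B$, the \emph{rank test} rejects when $T^1$ exceeds the $\lceil(1-\alpha)B\rceil$-th smallest of them. If the statistics are exchangeable, it rejects with probability at most $\alpha_B$, and exactly $\alpha_B$ when ties are broken uniformly at random. A \emph{combining function} $g$ is non-decreasing in each argument. All functions are assumed measurable.

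We use $Q$ splits $(\cD_1^q,\cD_2^q)$ of the observations into equal halves. A selection procedure is any function of the design and of the responses in one half that returns a subset of $\cM$. We index each selected set by the half on which it will be used: $\cA_1^q$ is computed from the responses in $\cD_2^q$, and $\cA_2^q$ from those in $\cD_1^q$. The splits, and any randomization inside the procedure, are independent of $\bY$, and we condition on them unless stated otherwise. Define
\[
\delta_q=P(\cM_1\not\subseteq\cA_1^q)+P(\cM_1\not\subseteq\cA_2^q),\qquad
\bar\delta=\frac1Q\sum_{q=1}^Q\delta_q .
\]
For uniformly random splits, $\delta_q$ and $\bar\delta$ both have expectation $2\delta$. The usual assumptions take the following form.

\begin{assumption}[sparsity]\label{A:sparse}
The procedure never selects more than $k$ variables, where $1\leq k\leq m$.
\end{assumption}

\begin{assumption}[screening property]\label{A:screen}
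$\delta_1\to0$ and $\bar\delta\to0$ as $n\to\infty$.
\end{assumption}

Our finite-sample bounds require neither assumption; under Assumption~\ref{A:screen} their screening terms vanish. We write $V(\cD,\cA)\subseteq\mathbb{R}^n$ for the span of the columns $\bX_j$, $j\in\cA$, after their entries outside $\cD$ are set to zero. All projections are orthogonal, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Multisplit sign flipping}\label{S:vgf}
Let $\bF_1=\bI$, and let $\bF_2,\ldots,\bF_B$ be diagonal matrices of independent uniform signs, independent of everything else. If $j\in\cA_2^q$, let $\bR_{-j}^q$ project onto the vectors that are supported on $\cD_2^q$ and orthogonal to $V(\cD_2^q,\cA_2^q\setminus\{j\})$. Otherwise let $\bR^q_{-j}=\mathbf0$. With the convention $0/0=0$, \citet{vgf} define
\begin{equation}\label{E:vgf}
\bu_{jb}=\frac1{\sqrt n}\sum_{q=1}^Q\bR_{-j}^q\bF_b\bR_{-j}^q\bX_j,\qquad
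\tilde U_j^b=\frac{\bu_{jb}^\top\bY}{\|\bu_{jb}\|},\qquad
\tilde U_\cS^b=g\bigl(|\tilde U_j^b|:j\in\cS\bigr),
\end{equation}
and apply the rank test to $\tilde U_\cS^1,\ldots,\tilde U_\cS^B$.

Their proof treats $\bu_{j1}$ as fixed. However, an observation used for testing in one split is used for selection in others, so $\bu_{j1}$ depends on the errors that it multiplies. This effect need not vanish asymptotically.

\begin{proposition}\label{P:fail}
Assume (G) with $\sigma=1$, $m=1$ and $\bX=(1,\ldots,1)^\top$. Draw the splits independently and uniformly, and select on a half $\cD$ with the Lasso criterion
\[
\tfrac12\sum_{i\in\cD}(Y_i-\beta)^2+\tfrac12c\sqrt n\,|\beta|.
\]
Then $\delta\to0$ for every fixed $\beta$ and $c>0$. Nevertheless, for every $p<1$ there are fixed $c$ and $Q$ such that, when $\beta=0$, the test based on \eqref{E:vgf} with $g(x)=x$ rejects with probability at least $p$ for all large $n$.
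\end{proposition}

The example satisfies all assumptions of Theorem~2 of \citet{vgf}, so a different calibration is needed.

\subsection{Rotating residuals}
For a vector $\by$ and a projection matrix $\bR\neq\mathbf0$, define the random rotation
\[
\rho(\by,\bR)=(\bI-\bR)\by+\|\bR\by\|\,\frac{\bR\bxi}{\|\bR\bxi\|},
\]
where $\bxi$ is a standard Gaussian vector, drawn afresh each time $\rho$ is used. Put $\rho(\by,\mathbf0)=\by$. The case $\bR\bnu=\mathbf0$ of the next lemma is the basis of rotation tests. Distances between laws are always in total variation.

\begin{lemma}\label{L:rot}
Let $\bZ^1\sim\cN(\bnu,\sigma^2\bI)$, let $\bR$ be fixed, and let $\bZ^b=\rho(\bZ^1,\bR)$ for $b=2,\ldots,B$. Put $x=\min\{1,\|\bR\bnu\|/\sigma\}$. Then the law of $(\bZ^1,\ldots,\bZ^B)$ is within $x$ of an exchangeable law, and the laws of $(\bZ^1,\bZ^2)$ and $(\bZ^2,\bZ^1)$ are within $x$ of each other.
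\end{lemma}

\section{Exact method}\label{S:exact}
In this section we construct copies of the whole response vector, on which any statistic can be recomputed. The construction uses only the first split, however many splits enter the statistic.

Fix $\cS$. Write $\bY=(\bY_1,\bY_2)$ and $\bX\bbeta=(\bmu_1,\bmu_2)$ for the restrictions to $\cD_1^1$ and $\cD_2^1$. Given any response $\by_2$ on the second half, run the selection procedure on it and delete $\cS$ from the result. Let $\bR_1(\by_2)$ be the residual maker matrix of the remaining variables on the first half. Define $\bR_2(\by_1)$ symmetrically.

First we draw one auxiliary vector,
\begin{equation}\label{E:hub}
\bY_2^*=\rho\bigl(\bY_2,\bR_2(\bY_1)\bigr).
\end{equation}
Then we put $\bY^1=\bY$ and define $\bY^b=(\bY_1^b,\bY_2^b)$ by
\begin{equation}\label{E:copies}
\bY_1^b=\rho\bigl(\bY_1,\bR_1(\bY_2^*)\bigr),\qquad
\bY_2^b=\rho\bigl(\bY_2^*,\bR_2(\bY_1^b)\bigr)\qquad(b=2,\ldots,B).
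\end{equation}
The error of the method is governed by the signal left in the residuals:
\begin{equation}\label{E:d}
d=\E\min\Bigl\{1,\frac{\|\bR_1(\bY_2)\bmu_1\|}{\sigma}\Bigr\}
 +\E\min\Bigl\{1,\frac{\|\bR_2(\bY_1)\bmu_2\|}{\sigma}\Bigr\}.
\end{equation}

\begin{theorem}\label{T:exact}
Assume (G), and let $H_\cS$ be true. For every design and selection procedure, the law of $(\bY^1,\ldots,\bY^B)$ is within $d$ of an exchangeable law. For every statistic $T$, the rank test on $T(\bY^1),\ldots,T(\bY^B)$, with ties broken at random, satisfies
\[
\bigl|P(\text{reject }H_\cS)-\alpha_B\bigr|\leq d\leq\delta_1 .
\]
Without tie breaking, $P(\text{reject }H_\cS)\leq\alpha_B+d$.
\end{theorem}

Take $T=\tilde U_\cS^1$ and average over random splits. The statistic of \citet{vgf} is then calibrated with error at most $2\delta$, uniformly in $n$, $m$, $\cS$, $g$, $Q$ and $B$. In particular, the conclusion of their theorem holds for the recalibrated test under their assumptions. The bound $d$ also tolerates failures of screening: it is small if the missed variables are weak, or are well represented by the selected variables outside $\cS$.

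Closed testing \citep{mpg} makes a false rejection only if the local test rejects $H_{\cM_0}$. With these local tests, the family-wise error rate (FWER) is therefore at most $\alpha_B+\delta_1$. The simultaneous bounds of \citet{gsol} on the true discovery proportion hold with probability at least $1-\alpha_B-\delta_1$.

\section{Sign-flipping method}\label{S:flip}
The exact method needs Gaussian errors and new copies for each subset. We now remove both requirements, at the price of a one-sided bound on the size.

Choose unit vectors $\bw_1,\ldots,\bw_m\in\mathbb{R}^n$ that depend only on the design and the splits. Any choice is valid, and Section~\ref{S:weights} gives a powerful one. Let $\bH^q$ project onto $V(\cD_1^q,\cA_1^q)+V(\cD_2^q,\cA_2^q)$. Let $\bP_{j1}^q$ be the same projection with $j$ deleted from both selected sets, and put $\bP_{jb}^q=\bH^q$ for $b\geq2$. The scores are
\begin{equation}\label{E:W}
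W_j^{qb}=\bw_j^\top\bF_b(\bI-\bP_{jb}^q)\bY .
\end{equation}
They estimate $\bw_j^\top\bF_b\beps$, which does not depend on the selected sets.

To bound the estimation error, fix $\gamma\in(0,1)$ and define
\[
t=\sqrt{2\log\frac{4n+8mB}{\gamma}},\qquad h_q=\max_iH_{ii}^q,\qquad
\Delta_j^{qb}=\sqrt2\,t\,\|\bP_{jb}^q\bF_b\bw_j\|\,\frac{\|(\bI-\bH^q)\bY\|_\infty}{1-t\sqrt{h_q}},
\]
with $\Delta_j^{qb}=\infty$ if $t\sqrt{h_q}\geq1$. Taking lower medians over the splits gives the $B\times m$ matrix
\begin{equation}\label{E:G}
G_{1j}=\med_q\bigl(|W_j^{q1}|-\Delta_j^{q1}\bigr)_+,\qquad
G_{bj}=\med_q\bigl(|W_j^{qb}|+\Delta_j^{qb}\bigr)\quad(b\geq2).
\end{equation}
For any $\cS$ put $G_\cS^b=g(G_{bj}:j\in\cS)$, with value $\infty$ if an argument is infinite.

\begin{theorem}\label{T:flip}
Assume (S), and let $H_\cS$ be true. For every design, selection procedure and combining function, the rank test on $G_\cS^1,\ldots,G_\cS^B$ rejects with probability at most $\alpha_B+\gamma+2\bar\delta$.
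\end{theorem}

The errors may have different distributions and need not have moments. The term $\gamma$ can be absorbed by lowering $\alpha$. One matrix serves all subsets, so it can be passed directly to the maxT method \citep{wy} or to closed testing with sums \citep{vfg}, with the same bound on the FWER.

\section{Power}\label{S:power}
We now show that splitting need not cost half of the information, even when the selected sets are unstable. The idea is to choose $\bw_j$ nearly orthogonal to every set of other variables that the procedure could return.

\subsection{Choice of the scores}\label{S:weights}
Let $\cV_j$ consist of the $n$ coordinate axes and of all spaces $V(\cD_\ell^q,\cA)$ with $\ell\in\{1,2\}$, $q\leq Q$, $j\notin\cA$ and $|\cA|\leq k$. Writing $\bP_V$ for the projection onto $V$, define
\[
\eta_j(\bw)=\max_{V\in\cV_j}\|\bP_V\bw\|,\qquad
I_j(r)=\min_{V_1,\ldots,V_r\in\cV_j}\dist(\bX_j,V_1+\cdots+V_r)^2 .
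\]
Thus $I_j(r)/\sigma^2$ is the least information on $\beta_j$ that remains in the full sample after adjusting for $r$ such spaces.

\begin{lemma}\label{L:weights}
For every design and every integer $r\geq1$ with $I_j(r)>0$, there is a unit vector $\bw_j$ such that
\[
\bw_j^\top\bX_j\geq\sqrt{I_j(r)},\qquad
\eta_j(\bw_j)^2\leq\frac1r\log\frac{\|\bX_j\|^2}{I_j(r)} .
\]
\end{lemma}

Hence $\eta_j(\bw_j)\to0$ whenever $I_j(r)/\|\bX_j\|^2$ stays away from zero for some $r\to\infty$, however slowly $r$ grows.

\subsection{Local alternatives}
Let $n\to\infty$ with $B$ and $\cS$ fixed. The design, the coefficients, the procedure, $m$, $k$ and $Q$ may all change with $n$. Write $\bbeta=\bbeta^0+\bth$, where $\bbeta^0$ vanishes on $\cS$ and $\bth$ vanishes outside $\cS$. Put $\eta=\max_{j\in\cS}\eta_j(\bw_j)$, and suppose that for $j,j'\in\cS$
\begin{equation}\label{E:local}
\eta\to0,\qquad |\theta_j|\,\|\bX_j\|=O(1),\qquad
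\theta_j\bw_j^\top\bX_j\to\tau_j,\qquad
\bw_j^\top\mathrm{cov}(\beps)\bw_{j'}\to\Gamma_{jj'},
\end{equation}
where $\Gamma_{jj}>0$. Let $(N_{bj})$ have $B$ independent rows with law $\cN(\mathbf0,\bGam)$, and define the matrix $\mathbf L$ by
\[
L_{bj}=\bigl|\tau_j1\{b=1\}+N_{bj}\bigr|\qquad(b\leq B,\ j\in\cS).
\]

For the exact method we use $T=g(Z_j:j\in\cS)$, where $Z_j(\bY)=\med_q|W_j^{q1}|$. For the sign-flipping method we need two more quantities. Let $h$ be the largest diagonal entry of any projection onto $V(\cD_\ell^q,\cA)$ with $|\cA|\leq k$. Let
\[
\omega_q=\dist\bigl(\bX\bbeta^0,\ V(\cD_1^q,\cA_1^q\setminus\cS)+V(\cD_2^q,\cA_2^q\setminus\cS)\bigr)
\]
be the omitted signal, which is zero when screening succeeds in split $q$.

\begin{theorem}\label{T:power}
Suppose that \eqref{E:local} and Assumption~\ref{A:sparse} hold.
\begin{itemize}
\item[(a)] Assume (G) with fixed $\sigma$, $k\leq n/4$, and Assumption~\ref{A:screen} under $\bbeta^0$. Then, under $\bbeta$, the matrix $(Z_j(\bY^b))_{b\leq B,\,j\in\cS}$ converges in distribution to $\mathbf L$.
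\item[(b)] Assume (S) with uniformly bounded third absolute moments, and $\gamma\to0$. Suppose that the union of any selected set with the support of $\bbeta^0$ has size at most $k$. Suppose also that, under $\bbeta$ and for $q$ drawn uniformly from $\{1,\ldots,Q\}$,
\begin{equation}\label{E:rate}
t(\eta+\sqrt h)(1+\|\beps\|_\infty+\omega_q)\to0\quad\text{in probability}.
\end{equation}
Then $(G_{bj})_{b\leq B,\,j\in\cS}$ converges in distribution to $\mathbf L$.
\end{itemize}
In both cases, if $g$ is continuous, positively homogeneous and positive away from the origin, the rejection probability converges to that of the rank test computed from $\mathbf L$.
\end{theorem}

The maximum and sums with positive weights satisfy the condition on $g$. Taking $\bth=\mathbf0$ shows that the sign-flipping method is asymptotically exact, and \eqref{E:rate} even allows the omitted signal to diverge. For $\cS=\{j\}$, letting $B\to\infty$ in the limiting power gives $\Psi(\tau_j/\sqrt{\Gamma_{jj}})$, where
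\[
\Psi(x)=\Phi(x-z_{1-\alpha/2})+\Phi(-x-z_{1-\alpha/2})
\]
is the power of the two-sided $z$-test. Under (G), the scores of Lemma~\ref{L:weights} therefore give at least the power of a $z$-test with information $I_j(r)/\sigma^2$.

\subsection{Optimality}
A procedure that always returns the same set limits the power of every valid test.

\begin{proposition}\label{P:upper}
Assume (G). Let the procedure always return $\cA\cup\{j\}$, where $j\notin\cA$, and let $J(\cA)$ be the squared distance of $\bX_j$ from the span of the columns in $\cA$. Consider any test of $H_{\{j\}}$ that has level $\alpha$ whenever $\delta=0$. For each $x>0$ there is a $\bbeta$ with $|\beta_j|=x$ and $\delta=0$ at which its power is at most $\Psi(x\sqrt{J(\cA)}/\sigma)$.
\end{proposition}

We compare the two bounds for a random design, drawn independently of the errors and splits and then held fixed.

\begin{theorem}\label{T:sharp}
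Let the rows of $\bX$ be independent $\cN_m(\mathbf0,\bSig)$ vectors, with $\bSig$ positive definite. Put $v_j=1/(\bSig^{-1})_{jj}$ and $\Lambda=k\log(em/k)+\log(nQ)$, and suppose that $\Sigma_{jj}/v_j=O(1)$. Each of the following holds with probability tending to one.
\begin{itemize}
\item[(i)] If $r\Lambda=o(n)$, then $h\leq32\Lambda/n$, and the vector of Lemma~\ref{L:weights} satisfies
\[
(\bw_j^\top\bX_j)^2\geq(1-o(1))nv_j,\qquad\eta_j(\bw_j)^2=O(1/r).
\]
\item[(ii)] If column $j$ of $\bSig^{-1}$ has at most $k$ non-zero entries, there is a set $\cA\not\ni j$ with $|\cA|<k$ and $J(\cA)\leq(1+o(1))nv_j$.
\item[(iii)] If $\bSig=\bI$, $k\geq2$ and $k\log(em/k)\geq cn$ for a constant $c>0$, there is a set $\cA\not\ni j$ with $|\cA|<k$ and $J(\cA)\leq(1-c')n$, where $c'>0$ depends only on $c$.
\end{itemize}
\end{theorem}

Suppose that $\log Q=o(n)$ and
\begin{equation}\label{E:threshold}
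k\log(em/k)=o(n).
\end{equation}
Then we can take $r\to\infty$ in (i). By Theorem~\ref{T:power}(a), for every screening procedure the exact method has local power at least $\Psi(|\beta_j|\sqrt{nv_j}/\sigma)$, in the limit as $n$ and then $B$ grow. This needs no sparsity of $\bSig^{-1}$. By (ii) and Proposition~\ref{P:upper}, this power is minimax optimal when column $j$ of $\bSig^{-1}$ is $k$-sparse. By (iii), no valid test attains it for all procedures once \eqref{E:threshold} fails, even when $\bSig=\bI$.

The sign-flipping method covers the same range up to logarithms. Take $\gamma=1/n$, uniformly sub-Gaussian errors and a screening procedure, doubling $k$ if necessary to accommodate the support of $\bbeta^0$. If $\Lambda\log n\log(mn)=o(n)$, then \eqref{E:rate} follows from (i) with any $r$ such that $\log n\log(mn)\ll r\ll n/\Lambda$.

\section{Discussion}
We have shown that screening on half of the data suffices to calibrate any multisplit statistic, with an error that grows neither with the number of splits nor with the size of the subset. Screening also suffices for full-sample power, over an optimal range of model sizes for Gaussian designs.

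The two methods have different costs. The exact method repeats the selection on resampled data and treats each subset separately. The sign-flipping method treats all subsets at once and allows heteroscedastic errors, but its margins can be large, or infinite, in small samples. Neither method protects against a procedure that often omits strong variables. Our power results concern local alternatives, subsets of fixed size and the scores \eqref{E:W}, and we have not studied the methods numerically. It remains open whether a single matrix of statistics can combine full-sample power with the two-sided bound of Theorem~\ref{T:exact}.

\begin{thebibliography}{99}\small
\bibitem[Barber and Janson(2022)]{bj} R.~F. Barber and L. Janson. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.}, 50:2514--2544, 2022.
\bibitem[Berger and Boos(1994)]{bb} R.~L. Berger and D.~D. Boos. P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.}, 89:1012--1016, 1994.
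\bibitem[Besag and Clifford(1989)]{bc} J. Besag and P. Clifford. Generalized Monte Carlo significance tests. \emph{Biometrika}, 76:633--642, 1989.
\bibitem[Dezeure et~al.(2017)]{dbz} R. Dezeure, P. B\"uhlmann and C.-H. Zhang. High-dimensional simultaneous inference with the bootstrap. \emph{TEST}, 26:685--719, 2017.
\bibitem[DiCiccio et~al.(2020)]{ddr} C.~J. DiCiccio, T.~J. DiCiccio and J.~P. Romano. Exact tests via multiple data splitting. \emph{Statist. Probab. Lett.}, 166:108865, 2020.
\bibitem[Fan et~al.(2012)]{fgh} J. Fan, S. Guo and N. Hao. Variance estimation using refitted cross-validation in ultrahigh dimensional regression. \emph{J. R. Stat. Soc. B}, 74:37--65, 2012.
\bibitem[Fava(2026)]{fava} B. Fava. Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944, 2026.
\bibitem[Frieze and Kannan(1999)]{fk} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19:175--220, 1999.
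\bibitem[Goeman and Solari(2011)]{gsol} J.~J. Goeman and A. Solari. Multiple testing for exploratory research. \emph{Statist. Sci.}, 26:584--597, 2011.
\bibitem[Guo and Shah(2023)]{gs} F.~R. Guo and R.~D. Shah. Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. arXiv:2301.02739, 2023.
\bibitem[Hemerik et~al.(2020)]{hgf} J. Hemerik, J.~J. Goeman and L. Finos. Robust testing in generalized linear models by sign flipping score contributions. \emph{J. R. Stat. Soc. B}, 82:841--864, 2020.
\bibitem[Javanmard and Montanari(2014)]{jm} A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.}, 15:2869--2909, 2014.
\bibitem[Langsrud(2005)]{langsrud} \O. Langsrud. Rotation tests. \emph{Stat. Comput.}, 15:53--60, 2005.
\bibitem[Laurent and Massart(2000)]{lm} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338, 2000.
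\bibitem[Marcus et~al.(1976)]{mpg} R. Marcus, E. Peritz and K.~R. Gabriel. On closed testing procedures with special reference to ordered analysis of variance. \emph{Biometrika}, 63:655--660, 1976.
\bibitem[Meinshausen et~al.(2009)]{mmb} N. Meinshausen, L. Meier and P. B\"uhlmann. p-values for high-dimensional regression. \emph{J. Amer. Statist. Assoc.}, 104:1671--1681, 2009.
\bibitem[Schultheiss et~al.(2021)]{srb} C. Schultheiss, C. Renaux and P. B\"uhlmann. Multicarving for high-dimensional post-selection inference. \emph{Electron. J. Stat.}, 15:1695--1742, 2021.
\bibitem[Shah and B\"uhlmann(2018)]{sb} R.~D. Shah and P. B\"uhlmann. Goodness-of-fit tests for high dimensional linear models. \emph{J. R. Stat. Soc. B}, 80:113--135, 2018.
\bibitem[Shi et~al.(2021)]{shi} C. Shi, R. Song, W. Lu and R. Li. Statistical inference for high-dimensional models via recursive online-score estimation. \emph{J. Amer. Statist. Assoc.}, 116:1307--1318, 2021.
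\bibitem[van de Geer et~al.(2014)]{vdg} S. van de Geer, P. B\"uhlmann, Y. Ritov and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.}, 42:1166--1202, 2014.
\bibitem[Vesely et~al.(2022)]{vgf} A. Vesely, J.~J. Goeman and L. Finos. Resampling-based multisplit inference for high-dimensional regression. arXiv:2205.12563, 2022.
\bibitem[Vesely et~al.(2023)]{vfg} A. Vesely, L. Finos and J.~J. Goeman. Permutation-based true discovery guarantee by sum tests. \emph{J. R. Stat. Soc. B}, 85:664--683, 2023.
\bibitem[Wang et~al.(2022)]{wxz} P. Wang, M. Xie and L. Zhang. Finite- and large-sample inference for model and coefficients in high-dimensional linear regression with repro samples. arXiv:2209.09299, 2022.
\bibitem[Wasserman and Roeder(2009)]{wr} L. Wasserman and K. Roeder. High-dimensional variable selection. \emph{Ann. Statist.}, 37:2178--2201, 2009.
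\bibitem[Westfall and Young(1993)]{wy} P.~H. Westfall and S.~S. Young. \emph{Resampling-Based Multiple Testing}. Wiley, 1993.
\bibitem[Zhang and Zhang(2014)]{zz} C.-H. Zhang and S.~S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B}, 76:217--242, 2014.
\bibitem[Zhu and Barber(2023)]{zb} W. Zhu and R.~F. Barber. Approximate co-sufficient sampling with regularization. arXiv:2309.08063, 2023.
\end{thebibliography}

\appendix

\section{Algorithmic implementation}

\subsection{Exact and sign-flipping methods}
Steps \eqref{E:hub} and \eqref{E:copies} take $B+1$ runs of the selection procedure and $2B-1$ rotations. The statistic is then evaluated $B$ times, and any selection inside it must be repeated on each copy. The matrix \eqref{E:G} takes $2Q$ runs of the procedure, all on the observed data. Given the vectors $\bw_j$, the remaining operations are least squares fits, matrix products and sorting.

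\subsection{Score vectors}\label{S:greedy}
The vector of Lemma~\ref{L:weights} is computed as follows.
\begin{enumerate}
\item Put $\bz_0=\bX_j$.
\item For $a=0,\ldots,r-1$, choose $V_{a+1}\in\cV_j$ attaining $x_a=\eta_j(\bz_a/\|\bz_a\|)$. Let $\bz_{a+1}$ be the residual of $\bX_j$ on $V_1+\cdots+V_{a+1}$.
\item Return $\bz_a/\|\bz_a\|$ for an index $a<r$ that minimizes $x_a$.
\end{enumerate}
In general, step 2 is a best subset search. There is a polynomial-time version if, on each half, every Gram matrix of at most $k$ normalized columns has eigenvalues at least $\lambda\in(0,1]$. In that case $\eta_j^2$ is at most $k/\lambda$ times its value for $k=1$. Run the algorithm with $k=1$ for $rk$ steps, and let $I'$ be the corresponding value of $I_j(rk)$. Lemma~\ref{L:weights} gives
\[
\bw_j^\top\bX_j\geq\sqrt{I'},\qquad \eta_j(\bw_j)^2\leq\frac1{\lambda r}\log\frac{\|\bX_j\|^2}{I'} .
\]
For the designs of Theorem~\ref{T:sharp}, the proof of part (i) gives $I'\geq(1-o_P(1))nv_j$ if $rk\log(mnQ)=o(n)$.

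\section{Proofs}

\paragraph{Proposition~\ref{P:fail}.}
\begin{proof}
The Lasso selects the variable exactly when $|\sum_{i\in\cD}Y_i|>c\sqrt n/2$. For fixed $\beta\neq0$ this has probability tending to one, and for $\beta=0$ there is no active variable. Hence $\delta\to0$.

Let $\beta=0$. Put $e_{0i}=1$. For $q\geq1$ put $e_{qi}=1$ on $\cD_1^q$ and $e_{qi}=-1$ on $\cD_2^q$. Define
\[
N_q^b=n^{-1/2}\sum_ie_{qi}(\bF_b)_{ii}Y_i\qquad(0\leq q\leq Q,\ 1\leq b\leq B).
\]
Given the splits and flips, these variables are jointly Gaussian with mean zero and unit variances. Their conditional covariances have mean zero and variance $O(1/n)$. So they converge jointly to independent standard normals.

The variable is selected in the splits $K=\{q\geq1:|N_0^1+N_q^1|>c\}$. With $a=|K|$,
\[
\bu_{1b}^\top\bY=\frac12\sum_{q\in K}(N_0^b-N_q^b),\qquad
\|\bu_{1b}\|^2=\frac1{4n}\sum_i\Bigl(a-\sum_{q\in K}e_{qi}\Bigr)^2=\frac{a^2+a}4+o_P(1).
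\]
Therefore the $\tilde U_1^b$ converge jointly to
\[
U^b=(a^2+a)^{-1/2}\sum_{q\in K}(N_0^b-N_q^b),
\]
where the $N_q^b$ are now independent standard normals and $U^b=0$ if $a=0$. Given $(N_q^1)_q$ with $a\geq1$, the variables $U^2,\ldots,U^B$ are independent standard normals. Since $B\geq1/\alpha$, the test rejects if the first statistic is strictly the largest. By the portmanteau theorem,
\begin{equation}\label{E:liminf}
\liminf_nP(\text{reject})\geq\E\bigl(2\Phi(|U^1|)-1\bigr)^{B-1}.
\end{equation}

Now let $Q\to\infty$. Given $N_0^1=z$, the strong law of large numbers shows that $U^1$ tends to
\[
f_c(z)=z-\frac{\phi(c-z)-\phi(c+z)}{\Phi(z-c)+\Phi(-z-c)},
\]
where $\phi$ is the standard normal density. For $0<z<c$ the denominator is at most $2\phi(c-z)/(c-z)$, so the fraction is at least $(c-z)(1-e^{-2cz})/2$. As $f_c$ is odd, $|f_c(z)|\to\infty$ as $c\to\infty$ for every $z\neq0$. By bounded convergence, the right side of \eqref{E:liminf} tends to one as $Q\to\infty$ and then $c\to\infty$.
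\end{proof}

\paragraph{Lemma~\ref{L:rot}.}
\begin{proof}
The case $\bR=\mathbf0$ is trivial. Suppose first that $\bR\bnu=\mathbf0$. Given $(\bI-\bR)\bZ^1$ and $\|\bR\bZ^1\|$, the vector $\bR\bZ^1$ is uniform on a sphere in the range of $\bR$. So $\bZ^1,\ldots,\bZ^B$ are conditionally i.i.d., and hence exchangeable.

In general, replacing $\bnu$ by $(\bI-\bR)\bnu$ changes the law of $\bZ^1$ by
\[
2\Phi\bigl(\|\bR\bnu\|/(2\sigma)\bigr)-1\leq\|\bR\bnu\|/(2\sigma).
\]
The rotations do not involve $\bnu$, so the joint law changes by no more than this. The first claim follows. The second follows from the triangle inequality, since both laws are this close to the same symmetric law.
\end{proof}

\paragraph{Theorem~\ref{T:exact}.}
\begin{proof}
Let $d_1$ and $d_2$ be the two terms of \eqref{E:d}, and let $\mathbb P$ be the law of $(\bY_2^*,\bY^1,\ldots,\bY^B)$. Define a second law $\mathbb P'$ by reversing step \eqref{E:hub}. That is, draw $(\bY_1,\bY_2^*)$ from $\cN_n(\bX\bbeta,\sigma^2\bI)$, put
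\[
\bY_2=\rho\bigl(\bY_2^*,\bR_2(\bY_1)\bigr),
\]
and generate the copies by \eqref{E:copies}.

First we compare the two laws. The marginal law of $\bY_1$ is the same under both. Given $\bY_1$, the matrix $\bR_2(\bY_1)$ is fixed. Since the two halves of the model are independent, the pair $(\bY_2,\bY_2^*)$ under $\mathbb P$ then consists of a $\cN(\bmu_2,\sigma^2\bI)$ vector and its rotation. Under $\mathbb P'$ it is the same pair in reverse order. By Lemma~\ref{L:rot}, the two laws of $(\bY_1,\bY_2,\bY_2^*)$ are within $d_2$. The copies are generated from this triple in the same way under both laws, so $\mathbb P$ and $\mathbb P'$ are within $d_2$.

Now work under $\mathbb P'$ and condition on $\bY_2^*$. Then $\bR_1(\bY_2^*)$ is fixed and $\bY_1\sim\cN(\bmu_1,\sigma^2\bI)$. By Lemma~\ref{L:rot}, the conditional law of $(\bY_1^1,\ldots,\bY_1^B)$ is within $\min\{1,\|\bR_1(\bY_2^*)\bmu_1\|/\sigma\}$ of an exchangeable law. Moreover, under $\mathbb P'$ the formula
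\[
\bY_2^b=\rho\bigl(\bY_2^*,\bR_2(\bY_1^b)\bigr)
\]
holds for every $b$, including $b=1$, with independent rotations. Appending the second halves in this way preserves exchangeability and does not increase distances. We average over $\bY_2^*$, using that a mixture of exchangeable laws is exchangeable. This shows that the law of $(\bY^1,\ldots,\bY^B)$ is within $d_1$ of an exchangeable law under $\mathbb P'$, and so within $d$ under $\mathbb P$.

Under an exchangeable law the rank test rejects with probability $\alpha_B$ with tie breaking, and at most $\alpha_B$ without. This gives the bounds in terms of $d$. Finally, if $H_\cS$ is true and $\cM_1\subseteq\cA_\ell^1$, then $\cM_1\subseteq\cA_\ell^1\setminus\cS$, so the integrand of $d_\ell$ is zero. Hence $d\leq\delta_1$.
\end{proof}

\paragraph{Theorem~\ref{T:flip}.}
\begin{proof}
Fix a split $q$. Let $\ba$ be a vector that is supported on one half and is determined by the flips and by the responses in the other half. Condition on these and on $|\varepsilon_1|,\ldots,|\varepsilon_n|$. The signs of the non-zero errors in the half supporting $\ba$ remain independent and uniform, so Hoeffding's inequality gives
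\begin{equation}\label{E:hoeff}
P\bigl(|\ba^\top\beps|>t\|\ba\|\,\|\beps\|_\infty\bigr)\leq2e^{-t^2/2}.
\end{equation}
The matrices $\bH^q$ and $\bP_{jb}^q$ are block diagonal, and each block is determined by the responses in the opposite half. So \eqref{E:hoeff} applies to the $n$ rows of $\bH^q$, whose norms are at most $\sqrt{h_q}$. It also applies to the two halves of each of the $mB$ vectors $\bP_{jb}^q\bF_b\bw_j$. Except on an event of probability at most $(2n+4mB)e^{-t^2/2}=\gamma/2$, we obtain for all $j$ and $b$
\begin{equation}\label{E:good}
\|\bH^q\beps\|_\infty\leq t\sqrt{h_q}\,\|\beps\|_\infty,\qquad
|\bw_j^\top\bF_b\bP_{jb}^q\beps|\leq\sqrt2\,t\,\|\bP_{jb}^q\bF_b\bw_j\|\,\|\beps\|_\infty .
\end{equation}

Call the split good if \eqref{E:good} holds and both selected sets contain $\cM_1$. In a good split $(\bI-\bH^q)\bY=\beps-\bH^q\beps$, and so
\[
(1-t\sqrt{h_q})\|\beps\|_\infty\leq\|(\bI-\bH^q)\bY\|_\infty .
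\]
Also $(\bI-\bP_{jb}^q)\bX\bbeta=\mathbf0$ for all $j\in\cM_0$ and all $b$. Together with \eqref{E:good}, this gives
\[
|W_j^{qb}-\bw_j^\top\bF_b\beps|\leq\Delta_j^{qb}\qquad(j\in\cM_0,\ b\leq B).
\]

The expected proportion of splits that are not good is at most $\bar\delta+\gamma/2$. By Markov's inequality, more than half are good with probability at least $1-2\bar\delta-\gamma$. On this event the medians satisfy
\[
G_{1j}\leq|\bw_j^\top\beps|,\qquad G_{bj}\geq|\bw_j^\top\bF_b\beps|\qquad(j\in\cM_0,\ b\geq2).
\]
Since $\cS\subseteq\cM_0$ and $g$ is non-decreasing, a rejection on this event implies a rejection by the rank test on $g(|\bw_j^\top\bF_b\beps|:j\in\cS)$, $b=1,\ldots,B$. Given the absolute errors, the vectors $\bF_1\beps,\ldots,\bF_B\beps$ are i.i.d. So that test rejects with probability at most $\alpha_B$.
\end{proof}

\paragraph{Lemma~\ref{L:weights}.}
\begin{proof}
Run the algorithm of Section~\ref{S:greedy}. For every $a\leq r$ we have $\bz_a^\top\bX_j=\|\bz_a\|^2\geq I_j(r)>0$, which gives the first inequality. The vector $\bz_a-\bP_{V_{a+1}}\bz_a$ differs from $\bX_j$ by an element of $V_1+\cdots+V_{a+1}$. Hence $\|\bz_{a+1}\|^2\leq(1-x_a^2)\|\bz_a\|^2$, and
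\[
I_j(r)\leq\|\bz_r\|^2\leq\|\bX_j\|^2\exp\Bigl(-r\min_{a<r}x_a^2\Bigr).
\]
This is the second inequality.
\end{proof}

\paragraph{Theorem~\ref{T:power}.}
\begin{proof}
Fix $j\in\cS$, and let $q$ be uniform on $\{1,\ldots,Q\}$, independently of everything else. We use two facts in both parts.

First, for random variables $x_1,\ldots,x_Q,x$ and a constant $c>0$, Markov's inequality gives
\begin{equation}\label{E:median}
P\bigl(|\med(x_1,\ldots,x_Q)-x|>c\bigr)\leq2P(|x_q-x|>c).
\end{equation}
Second, the projection of $\bw_j$ onto a sum of two orthogonal members of $\cV_j$ has norm at most $\sqrt2\eta$. Thus $\|\bP_{j1}^q\bw_j\|\leq\sqrt2\eta$, and $|\bw_j^\top\bX_{j'}|\leq\sqrt2\eta\|\bX_{j'}\|$ for $j'\neq j$. By \eqref{E:local},
\begin{equation}\label{E:shift}
\|\bX\bth\|=O(1),\qquad\bw_j^\top\bX\bth\to\tau_j .
\end{equation}

\emph{Part (a).} Put $\bmu=\bX\bbeta^0$ and work first under $\bbeta^0$. When screening succeeds in split $q$,
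\[
W_j^{q1}=\bw_j^\top\beps-(\bP_{j1}^q\bw_j)^\top\beps .
\]
Each half of the last term has conditional mean zero and variance at most $\sigma^2\eta^2$, given the other half. By \eqref{E:median} and $\bar\delta\to0$,
\begin{equation}\label{E:linear}
Z_j(\bY)=|\bw_j^\top(\bY-\bmu)|+o_P(1).
\end{equation}

Now apply one step of the sampler to a vector with law $\cN_n(\bmu,\sigma^2\bI)$. That is, replace half $\ell$ by its rotation, with $\bR$ computed from the other half. Conditionally on the other half, this preserves the law whenever screening succeeds. So the law of the whole vector changes by at most $\delta_1$.

Let $\bw$ be the restriction of $\bw_j$ to half $\ell$, and put $\ba=(\bI-\bR)\bw$. Then $\|\ba\|\leq\eta$, because $j$ was deleted from the selected set. When screening succeeds,
\begin{equation}\label{E:fresh}
\bw^\top\bigl(\rho(\bY_\ell,\bR)-\bmu_\ell\bigr)
=\ba^\top\beps_\ell+\frac{\|\bR\beps_\ell\|}{\|\bR\bxi\|}\,(\bw-\ba)^\top\bxi
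=\sigma\bw^\top\bxi+o_P(1).
\end{equation}
The last step holds because $\bR$ is independent of $(\beps_\ell,\bxi)$ and has rank at least $n/4$.

Applying the same random step to two laws does not increase their distance. Hence the successive states $(\bY_1,\bY_2^*)$, $(\bY_1^b,\bY_2^*)$ and $\bY^b$ all have laws within $3\delta_1\to0$ of $\cN_n(\bmu,\sigma^2\bI)$. It follows that \eqref{E:fresh} applies to both rotations in \eqref{E:copies}, and that \eqref{E:linear} applies to $\bY^b$. Let $\bxi^b\in\mathbb{R}^n$ collect the Gaussian vectors used in those two rotations. We obtain
\begin{equation}\label{E:copylinear}
Z_j(\bY^b)=|\sigma\bw_j^\top\bxi^b|+o_P(1)\qquad(b\geq2).
\end{equation}

The likelihood ratio of $\bbeta$ to $\bbeta^0$ has second moment $\exp(\|\bX\bth\|^2/\sigma^2)=O(1)$, and the auxiliary Gaussian vectors have the same law under both. By the Cauchy--Schwarz inequality, \eqref{E:linear} and \eqref{E:copylinear} also hold under $\bbeta$. There, \eqref{E:shift} gives $\bw_j^\top(\bY-\bmu)=\tau_j+\bw_j^\top\beps+o(1)$. Since $\beps,\sigma\bxi^2,\ldots,\sigma\bxi^B$ are i.i.d., part (a) follows.

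\emph{Part (b).} Fix $b$ and write $\bP=\bP_{jb}^q$. Condition \eqref{E:rate} implies $t(\eta+\sqrt h)\to0$, and $t\geq1$. For $b\geq2$,
\[
\E\bigl(\|\bP\bF_b\bw_j\|^2\mid\bY,q\bigr)=\sum_iw_{ji}^2H_{ii}^q\leq h .
\]
So $\E\|\bP\bF_b\bw_j\|^2\leq2\eta^2+h$ for every $b$. Decompose
\[
W_j^{qb}=\bw_j^\top\bF_b\beps-(\bP\bF_b\bw_j)^\top\beps+\bw_j^\top\bF_b(\bI-\bP)\bX\bbeta .
\]
Conditioning on $\bF_b$ and on each half in turn shows that the second term is $O_P(\eta+\sqrt h)$.

Consider the third term. We have $\|(\bI-\bP)\bX\bbeta^0\|\leq\omega_q$, and $\|\bw_j\|_\infty\leq\eta$ because $\cV_j$ contains the coordinate axes. For $b\geq2$, given $\bY$ and $q$, the third term has mean zero and standard deviation at most $\eta(\|\bX\bth\|+\omega_q)=o_P(1)$. For $b=1$, the vector $(\bI-\bP)\bX\bbeta^0$ lies in a sum of two orthogonal members of $\cV_j$, by the size condition in (b). Its contribution is therefore at most $\sqrt2\eta\omega_q=o_P(1)$. The contribution of $\bth$ is $\tau_j+o(1)$, by \eqref{E:shift} and $\|\bP\bw_j\|\leq\sqrt2\eta$.

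Next we bound the margin. The proof of \eqref{E:good} did not use screening. Hence, with probability tending to one,
\[
\|(\bI-\bH^q)\bY\|_\infty\leq2\|\beps\|_\infty+\|\bX\bth\|+\omega_q ,
\]
and \eqref{E:rate} gives $\Delta_j^{qb}=o_P(1)$. By \eqref{E:median},
\[
G_{bj}=\bigl|\tau_j1\{b=1\}+\bw_j^\top\bF_b\beps\bigr|+o_P(1).
\]
The array $(\bw_j^\top\bF_b\beps)_{b,j}$ is a sum over $i$ of independent centered terms. Its rows are uncorrelated, and each has covariance tending to $\bGam$. Moreover, $\sum_i|w_{ji}|^3\E|\varepsilon_i|^3=O(\eta)\to0$. Lyapunov's central limit theorem proves part (b).

\emph{Rejection probabilities.} For $b\geq2$, write $(N_{bj})_j=\bGam^{1/2}\bxi$ with $\bxi$ standard Gaussian. By homogeneity, $g(L_{bj}:j\in\cS)$ is the product of $\|\bxi\|$ and an independent, almost surely positive variable. So it has no atoms. The rows of $\mathbf L$ are independent, so ties have probability zero. The continuous mapping theorem gives the last claim.
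\end{proof}

\paragraph{Proposition~\ref{P:upper}.}
\begin{proof}
Let $\bz$ be the residual of $\bX_j$ on the columns in $\cA$, so that $\|\bz\|^2=J(\cA)$. The means $\pm x\bz$ correspond to coefficient vectors supported on $\cA\cup\{j\}$ with $\beta_j=\pm x$. At both of them, and at $\bbeta=\mathbf0$, we have $\delta=0$. The likelihood ratio of their equal mixture to $\bbeta=\mathbf0$ is proportional to $\cosh(x\bz^\top\bY/\sigma^2)$. By the Neyman--Pearson lemma, the average of the two powers is at most $\Psi(x\|\bz\|/\sigma)$.
\end{proof}

\paragraph{Theorem~\ref{T:sharp}.}
\begin{proof}
Write $\bX_j=\mathbf m+\bz$, where $\mathbf m$ is the conditional mean given the other columns. Then $\bz\sim\cN_n(\mathbf0,v_j\bI)$ is independent of those columns. We use the bound
\begin{equation}\label{E:chi}
P(\chi_a^2>2a+3x)\leq e^{-x},
\end{equation}
which follows from $P(\chi_a^2\geq a+2\sqrt{ax}+2x)\leq e^{-x}$ \citep[Lemma~1]{lm}.

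\emph{Part (i).} We have $|\cV_j|\leq2Q(em/k)^k+n\leq e^{2\Lambda}$. So there are at most $e^{2r\Lambda}$ spaces of the form $V=V_1+\cdots+V_r+\mathrm{span}(\mathbf m)$. Each is independent of $\bz$ and has dimension at most $rk+1$. Apply \eqref{E:chi} with $x=3r\Lambda$ and take a union bound. With probability tending to one, $\|\bP_V\bz\|^2\leq13r\Lambda v_j$ for all these spaces. Since $\dist(\bX_j,V_1+\cdots+V_r)\geq\dist(\bz,V)$,
\[
I_j(r)\geq\|\bz\|^2-13r\Lambda v_j=(1-o_P(1))nv_j .
\]
Also $\|\bX_j\|^2=(1+o_P(1))n\Sigma_{jj}$. Lemma~\ref{L:weights} now gives both claims on $\bw_j$.

If $|\cA|=a\leq k<n/2$, the space $V(\cD_\ell^q,\cA)$ is uniformly distributed among the $a$-dimensional spaces supported on that half. Each diagonal entry of its projection in that half is distributed as $\chi_a^2/(\chi_a^2+\chi_{n/2-a}^2)$, with independent chi-squared variables. There are at most $e^\Lambda$ entries to consider. By \eqref{E:chi}, the numerator exceeds $8\Lambda$ with probability at most $e^{-2\Lambda}$. The denominator is below $n/4$ with probability exponentially small in $n$. As $\Lambda=o(n)$, a union bound gives $h\leq32\Lambda/n$.

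\emph{Part (ii).} Let $\cA$ be the support of column $j$ of $\bSig^{-1}$, with $j$ removed. Then $\mathbf m$ lies in the span of the columns in $\cA$, so $J(\cA)\leq\|\bz\|^2=(1+o_P(1))nv_j$.

\emph{Part (iii).} Put $\bu=\bX_j/\|\bX_j\|$ and $x_{j'}=\bu^\top\bX_{j'}$ for $j'\neq j$. These are independent standard normals. Let $\cA$ index the $k-1$ largest values of $x_{j'}^2$, and let $\zeta$ be the sum of those values. Put $\by=\sum_{j'\in\cA}x_{j'}\bX_{j'}$. Given $\bX_j$ and the $x_{j'}$, the components of the other columns orthogonal to $\bu$ are independent standard Gaussian vectors in $n-1$ dimensions. Hence $\bu^\top\by=\zeta$ and $\|\by\|^2=\zeta^2+\zeta C$, where $C\sim\chi_{n-1}^2$. Projecting $\bX_j$ onto $\by$ gives
\begin{equation}\label{E:J}
J(\cA)\leq\|\bX_j\|^2\,\frac{C}{\zeta+C}.
\end{equation}

It remains to bound $\zeta$ from below. Form $k-1$ disjoint groups of $a=\lfloor(m-1)/(k-1)\rfloor$ indices, and let $\zeta'\leq\zeta$ be the sum of the group maxima of $x_{j'}^2$. The maximum of $a$ independent $\chi_1^2$ variables has mean at least a universal constant times $\log(ea)$. Since $a\geq\max\{1,m/(2k)\}$, we have $\log(ea)\geq\frac12\log(em/k)$. Therefore
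\[
\E\zeta'\geq c_0k\log(em/k)\geq c_0cn
\]
for a universal $c_0>0$. The Gaussian Poincar\'e inequality gives $\mathrm{var}(\zeta')\leq\E\|\nabla\zeta'\|^2=4\E\zeta'$. By Chebyshev's inequality, $\zeta\geq c_0cn/2$ with probability tending to one. Finally, $C/n$ and $\|\bX_j\|^2/n$ tend to one in probability, so \eqref{E:J} proves the claim.
\end{proof}

\end{document}
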